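# Logarithmic-Query Estimation of Typical Innate Opinions in Known Friedkin–Johnsen Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Friedkin–Johnsen (FJ) model, users publish their expressed opinions and hide their innate ones. Neumann, Dong and Peng (WebConf'24) estimate innate opinions by querying expressed opinions, but their number of queries grows with the degrees and can be linear in the number $n$ of users. We ask how many expressed opinions are needed when the network is known.

We show that in every weighted undirected network, each user can be assigned a fixed panel of neighbors, of average size $O\big(\frac{\log n}{\epsilon^2\log(1/\epsilon)}\big)$, such that querying a user and their panel recovers the innate opinion with average error $\epsilon$. The same panels work for all innate opinions in $[0,1]^n$. For $\epsilon$ between $n^{-1/20}$ and a small constant, this bound is optimal among algorithms that query only a user and their neighbors, and it is within $O(\log\log n)$ of optimal among all adaptive algorithms. We also show that for error $\pm\epsilon n$ with a small constant $\epsilon$, the disagreement can be estimated from a constant number of expressed opinions, whereas the internal conflict cannot.

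## 1 Introduction

What people say in online social networks is shaped by peer pressure and may differ from what they believe. Recovering beliefs from public statements is a goal for pollsters and a privacy risk for users. Each observation is costly, since somebody's stance has to be surveyed or inferred from their posts, and this cost recurs for every topic.

The Friedkin–Johnsen model [12] makes the problem precise. Let $G=(V,E,w)$ be a weighted undirected graph with Laplacian $L$. The *innate opinions* $s\in[0,1]^n$ determine the equilibrium *expressed opinions* $z^*=(I+L)^{-1}s\in[0,1]^n$. Equivalently,

$$s_u=z_u^*+\sum_{v}w_{uv}(z_u^*-z_v^*).\tag{1}$$

Standard measures of the equilibrium are the *disagreement* $\mathcal D=z^{*\top}Lz^*$, the *internal conflict* $\mathcal I=\|s-z^*\|^2$, the *controversy* $\mathcal C=\|z^*\|^2$, and $\mathcal{DC}=\mathcal D+\mathcal C$.

Neumann, Dong and Peng [16] studied algorithms with an oracle for $z^*$. They estimate $s_u$ by evaluating or sampling the sum in (1), at a cost that depends on the degree of $u$. They also point out that their running times bound the number of opinions that must be known.

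Shortening the sum in (1) is delicate, because huge terms may almost cancel. On an even cycle with edge weights $n^2$, the vector $z^*_u=\frac12+\frac1{100}\cos(2\pi u/n)$ is a valid equilibrium, and most terms in (1) are of order $n$. Multiplying the weights alternately by $1\pm\epsilon$ gives a good spectral approximation of $L$, yet it changes (1) by order $\epsilon n$.

**Our contributions.** We ask: *if the network is known, how many expressed opinions does it take to reveal an innate opinion?*

Some individual users need $\Omega(n)$ queries. In an unweighted star with $z^*\equiv\frac12$, raising one unknown leaf to $\frac34$ gives another valid equilibrium and lowers the center's innate opinion by $\frac14$. We therefore average over the users, and find that the answer is governed by

$$k_\epsilon=\frac{\ln n}{\epsilon^2\ln(1/\epsilon)}.$$

This quantity does not depend on the degrees, the weights or any condition number. Table 1 summarizes the results.

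**Table 1.** Number of queries to $z^*$. In the first row, our bounds concern a uniformly random node $u$, expected queries and expected error $\epsilon$. The other rows concern error $\pm\epsilon n$ with constant success probability. Theorem 7 gives the ranges of $\epsilon$ for the lower bounds.

| Quantity | Previous [16] | Ours, given $G$ | Lower bound, given $G$ |
|---|---|---|---|
| $s_u$ | $O(\min\{d_u,w_u^2\epsilon^{-2}\})$ | $O(k_\epsilon)$ | $\Omega(k_\epsilon)$ for neighbor queries; $\Omega\big(\frac{\log n}{\epsilon^2\log(\epsilon^{-1}\log n)}\big)$ in general |
| $\mathcal I$ | $O(\epsilon^{-2}\bar d)$ | $O(\epsilon^{-2}\log\frac1\epsilon\log n)$ | $\Omega\big(\sqrt{\log n/\log\log n}\big)$ |
| $\lVert s\rVert^2$ | $O(\epsilon^{-2}\bar d)$ | $O(\epsilon^{-2}\log\frac1\epsilon\log n)$ | |
| $\mathcal D$, $\mathcal{DC}$ | $O(\epsilon^{-2}\bar d)$ | $O(\epsilon^{-3})$ | |

The algorithms of [16] need no preprocessing. Ours read the whole graph once, before seeing any opinions, and the resource we save is the number of opinions.

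There are two main technical ingredients.

1. For *any* embedding of the nodes into Euclidean space, the large cancelling parts of the edge vectors at each node are confined to $O(\log n)$ dimensions (Lemma 3). We prove this by optimally transporting the Gaussian measure to the embedded nodes. A panel can match these few dimensions exactly and approximate the rest.
2. For the lower bounds, we build an unweighted graph on which an innate opinion encodes the bias of a coin, while a query anywhere in the graph reveals at most one toss of that coin.

### 1.1 Related Work

The closest work is [16], which also gives a bound proportional to $\sqrt{d_u}$ under additional assumptions on the opinions. Xu, Bao and Zhang [19] compute the measures in near-linear time from all of $s$. Feng, Li and Peng [11] and Sun et al. [18] improve on [16] in the forward direction, where one queries $s$ to learn about $z^*$. Das et al. [8] estimate the average innate opinion from sampled expressed opinions. Cinus et al. [7] reconstruct innate opinions from queries to some of them. We are not aware of an earlier polylogarithmic query bound for inverting the dynamics on all graphs and all opinion vectors.

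Spectral sparsifiers [17] and sketches [14] preserve the quadratic forms of $L$ and its pseudoinverse. As the cycle shows, this does not preserve the vector $Lz^*$.

Lemma 3 is inspired by the use of entropy to bound dimensions of spaces of harmonic functions [5]. Its proof uses the power diagrams with prescribed masses of Aurenhammer, Hoffmann and Aronov [2]. Our rounding step is a variant of iterated rounding and balanced sampling [3, 4, 9]. We also use matrix multiplicative weights [1] and multilevel Monte Carlo [13].

### 1.2 Notation

As in [16], $G$ is connected; otherwise the panels are built separately in each component. It has $n\ge2$ nodes, and $w_{uv}=0$ for non-edges. We write $d_u$, $w_u$ and $\bar d$ for the degree, weighted degree and average degree, and $L^+$ for the pseudoinverse of $L$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Throughout, $\epsilon,\delta\in(0,\frac12]$, and $Z$ is a standard normal variable. Note that $\mathcal I=\|Lz^*\|^2\le n$.

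## 2 Access to the Network and an Oracle for Expressed Opinions

In this section, $G$ is known and each query returns one value $z_v^*$.

### 2.1 Estimating Innate Opinions $s_u$

Our estimator is (1) with sparse weights.

**Definition 1.** A *polling plan* consists of weights $\tilde w_{uv}\ge0$, not necessarily symmetric, that vanish on non-edges. The *panel* of $u$ is $\{v:\tilde w_{uv}>0\}$, and the *size* of the plan is the average panel size. We put $(\tilde Lz)_u=\sum_v\tilde w_{uv}(z_u-z_v)$ and estimate $s$ by $\tilde s=(I+\tilde L)z^*$.

Computing $\tilde s_u$ requires querying only $u$ and its panel.

**Theorem 2.** *For every $G$ and $\epsilon$, the following hold.*

1. *Algorithm 1 returns a list of plans, each of size $O(k_\epsilon)$, such that for every $s$ a uniformly random plan from the list satisfies $\mathbf E\|\tilde s-s\|^2\le\epsilon^2\mathcal I$.*
2. *There is a single plan of size $O(k_\epsilon)$ such that, for all $s\in[0,1]^n$ simultaneously,*
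$$\frac1n\sum_u|\tilde s_u-s_u|\le\epsilon\sqrt{\mathcal I/n}\le\epsilon .$$

By the second part, the panels can be published and reused for every topic, even if the opinions are chosen adversarially afterwards.

> **Algorithm 1: Constructing polling plans**
>
> **Input:** a graph $G$ and an error parameter $\epsilon$.
> 1. Set $\eta\gets\epsilon/3$, $T\gets\lceil n\ln n\rceil$ and $A_0\gets0\in\mathbb R^{n\times n}$.
> 2. For $t=1,\dots,T$:
>    - Set $\Sigma_t\gets\frac12\big(e^{A_{t-1}}/\operatorname{tr}e^{A_{t-1}}+I/n\big)$.
>    - Obtain $\tilde L_t$ from Corollary 5 with $\Phi=L^+\Sigma_t^{1/2}$ and error $\eta$.
>    - Set $M_t\gets(\tilde L_t-L)L^+$ and $A_t\gets A_{t-1}+M_t^\top M_t/(2n\eta^2)$.
> 3. Return $\tilde L_1,\dots,\tilde L_T$.

#### 2.1.1 Proof Sketch of Theorem 2

We state the main steps here and prove them in the appendix. Suppose first that the opinions are random with known second moments. Then each $z_u^*$ corresponds to a vector $\phi_u$, and mean squared errors become squared distances.

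Think of $w_{uv}(\phi_u-\phi_v)$ as the force in a spring. The following lemma says that, once a few directions are removed at each node, the *individual* forces are controlled by the *net* forces.

**Lemma 3.** *Let $\phi_u\in\mathbb R^N$, $u\in V$, be distinct, and let $f_u=\sum_vw_{uv}(\phi_u-\phi_v)$. Let $\rho\ge1$ and $q=\Pr(Z>2\rho)$. There are subspaces $U_u$, each of dimension at most $4q^{-1}\ln n$, such that*

$$\sum_u\sum_vw_{uv}\operatorname{dist}(\phi_u-\phi_v,U_u)\le\frac{\sqrt{2\ln n}}{\rho}\sum_u\|f_u\|.$$

Next, a sum of vectors that lie close to a subspace can be sparsified, however large their components inside the subspace are.

**Lemma 4.** *Let $\xi_1,\dots,\xi_d\in\mathbb R^N$, let $U$ be a subspace of dimension $m$, let $b>\sum_v\operatorname{dist}(\xi_v,U)$, and let $\tau>0$. There are coefficients $c_v\ge0$, at most $b/\tau+2m+1$ of them nonzero, with $\|\sum_v(c_v-1)\xi_v\|^2\le2\tau b$.*

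Combining the two lemmas with $\rho=\Theta(\sqrt{\ln(1/\epsilon)})$ gives the following.

**Corollary 5.** *For every $\Phi\in\mathbb R^{n\times N}$ with distinct rows, there is a plan of size $O(k_\epsilon)$ with $\|(\tilde L-L)\Phi\|_F\le\epsilon\|L\Phi\|_F$.*

Algorithm 1 removes the assumption of known second moments by repeatedly emphasizing the directions in which earlier plans did badly. To get a single plan, each node independently takes its panel from a random plan in the list.

### 2.2 Estimating Measures

Given an oracle for $z^*$, the four measures whose cost in [16] depends on $\bar d$ are $\mathcal I$, $\|s\|^2$, $\mathcal D$ and $\mathcal{DC}$.

**Theorem 6.** *Suppose $G$ is known. With probability at least $1-\delta$ and additive error $\pm\epsilon n$, we can estimate*

1. *$\mathcal I$, $\|s\|^2$, $\mathcal D$ and $\mathcal{DC}$ from $O(\epsilon^{-2}\log\epsilon^{-1}\log n\log\delta^{-1})$ expressed opinions;*
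2. *$\mathcal D$ and $\mathcal{DC}$ from $O(\epsilon^{-3}\log\delta^{-1})$ expressed opinions.*

The first part combines plans of geometrically increasing accuracy. The second replaces $L$ by $L(I+\eta L)^{-1}$, which is the Laplacian of a graph with weighted degrees at most $1/\eta$.

## 3 Lower Bounds

In this section, algorithms know $G$, may be randomized and adaptive, and receive exact answers. An *$(\epsilon,k)$-estimator* is given a uniformly random node $u$. For every $s\in[0,1]^V$, it makes at most $k$ queries in expectation and achieves $\mathbf E|\tilde s_u-s_u|\le\epsilon$. It is *local* if it queries only $u$ and neighbors of $u$. Theorem 2 provides a local $(\epsilon,O(k_\epsilon))$-estimator for every graph.

**Theorem 7.** *There is a constant $\epsilon_0>0$ such that, whenever $n^{-1/20}\le\epsilon\le\epsilon_0$, each of the following holds on some connected unweighted graph with at most $n$ nodes.*

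1. *Every local $(\epsilon,k)$-estimator has $k=\Omega(k_\epsilon)$.*
2. *Every $(\epsilon,k)$-estimator has $k=\Omega\big(\frac{\log n}{\epsilon^2\log(\epsilon^{-1}\log n)}\big)$.*
3. *Estimating $\mathcal I$ within $\pm\epsilon_0|V|$ with probability $2/3$ requires $\Omega(\sqrt{\log n/\log\log n})$ queries.*

In particular, for $n^{-1/20}\le\epsilon\le1/\ln n$, the worst-case query complexity over all estimators is $\Theta(k_\epsilon)$.

All three constructions hide a table of random signs. The main difficulty is that exact answers can leak global information in their low-order digits. We therefore define $z^*$ directly, so that each entry depends on only one sign per row of the table, and then verify that $(I+L)z^*\in[0,1]^V$.

## 4 Conclusion

In a known undirected network, logarithmically many expressed opinions reveal a typical user's innate opinion to constant accuracy, however dense the network is. We determined the optimal number of neighbor queries and separated the disagreement from the internal conflict.

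Two gaps remain at constant error: a factor $\log\log n$ for non-local estimators, and a roughly quadratic gap for the internal conflict. We have not evaluated the plans experimentally, and constructing them in near-linear time is open.

## A Omitted Proofs

### A.1 Useful Tools

**(T1) Golden–Thompson inequality.** For symmetric matrices, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.

**(T2) Symmetrization and contraction** [6, Section 11.3]. For independent, finitely supported random vectors $r_u$ and independent uniform signs $\chi_u$,

$$\mathbf E\sup_{\|y\|\le1}\sum_u|\langle r_u,y\rangle|\le\sup_{\|y\|\le1}\sum_u\mathbf E|\langle r_u,y\rangle|+2\,\mathbf E\Big\|\sum_u\chi_ur_u\Big\|.$$

**(T3) Erdős–Littlewood–Offord inequality** [10]. Consider a sum of $N$ independent uniform signs whose coefficients have absolute value at least $c>0$. It lies in a given interval of length $\ell$ with probability at most $(1+\ell/c)/\sqrt N$.

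**(T4) Sampling without replacement.** Adaptively reading $\ell$ distinct entries of a uniformly shuffled list of length $R$ yields $\ell$ draws without replacement. By a union bound over collisions, these are within total variation distance $\ell^2/(2R)$ of independent draws.

### A.2 Proof of Lemma 3

*Step 1: Cells of equal mass.* Let $g$ be a standard Gaussian vector in $\mathbb R^N$. For $h\in\mathbb R^V$, define

$$\sigma_{uv}(x)=\langle x,\phi_u-\phi_v\rangle+h_u-h_v,\qquad C_u=\{x:\sigma_{uv}(x)\ge0\text{ for all }v\}.$$

Following [2], choose $h$ to minimize $\Psi(h)=\mathbf E\max_u(\langle g,\phi_u\rangle+h_u)$ subject to $\sum_uh_u=0$. A minimizer exists because $\Psi$ is continuous and $\Psi(h)\ge\max_uh_u$.

Since the $\phi_u$ are distinct, ties have probability zero. Hence $\Psi$ is differentiable with $\partial\Psi/\partial h_u=\Pr(g\in C_u)$. At the minimizer these derivatives are all equal, so $\Pr(g\in C_u)=1/n$.

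*Step 2: The total slack.* Let $X_u=\mathbf E[g\mid g\in C_u]$, so that $\sigma_{uv}(X_u)\ge0$ for all $v$. By Jensen's inequality,

$$e^{\|X_u\|^2}\le\mathbf E\big[e^{\langle X_u,g\rangle}\mid g\in C_u\big]\le n\,e^{\|X_u\|^2/2}.$$

Thus $\|X_u\|\le\sqrt{2\ln n}$. Symmetry of $w$ gives $\sum_{u,v}w_{uv}(h_u-h_v)=0$, and therefore

$$\sum_{u,v}w_{uv}\sigma_{uv}(X_u)=\sum_u\langle X_u,f_u\rangle\le\sqrt{2\ln n}\sum_u\|f_u\|.\tag{2}$$

*Step 3: The subspaces.* Fix $u$ and start with $U_u=\{0\}$. While some $v$ satisfies

$$\operatorname{dist}(\phi_u-\phi_v,U_u)>\sigma_{uv}(X_u)/\rho,$$

add $\phi_u-\phi_v$ to the span. Each step increases the dimension, so the process stops. At that point (2) implies the inequality in the lemma.

*Step 4: The dimension.* Suppose the process selects $v_1,\dots,v_m$, at distances $\delta_1,\dots,\delta_m>0$. Let $e_1,\dots,e_m$ be the corresponding Gram–Schmidt basis. The variables $g_i=\langle g,e_i\rangle$ are independent standard normals, and

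$$S_i:=\sigma_{uv_i}(g)/\delta_i=g_i+(\text{an affine function of }g_1,\dots,g_{i-1}).$$

On $C_u$, all $S_i$ are nonnegative. By the selection rule, $\mathbf E[S_i\mid g\in C_u]<\rho$.

Put $\lambda=q/(2\rho)$ and $\psi(t)=e^{-\lambda t}\mathbf 1_{t\ge0}$. We claim that $\mathbf E\psi(Z+c)\le e^{-3q/4}$ for every real $c$.

- If $c\le2\rho$, the expectation is at most $\Pr(Z\ge-2\rho)=1-q\le e^{-q}$.
- If $c>2\rho$, it is at most $e^{-\lambda c+\lambda^2/2}\le e^{-q+q^2/8}$.

Integrating out $g_m,\dots,g_1$ in this order gives the first inequality below, and Jensen's inequality gives the last:

$$e^{-3qm/4}\ge\mathbf E\prod_i\psi(S_i)\ge\frac1n\,\mathbf E\big[e^{-\lambda\sum_iS_i}\mid g\in C_u\big]\ge\frac1n\,e^{-qm/2}.$$

Hence $m\le4q^{-1}\ln n$. ∎

### A.3 Proof of Lemma 4

Choose $a_v>\operatorname{dist}(\xi_v,U)$ with $\sum_va_v=b$. Write $\xi_v/a_v=\pi_v+\theta_v$ with $\pi_v\in U$ and $\|\theta_v\|\le1$. Start from $x_v=x_v^0=a_v/\tau$. Let $J=\{v:0<x_v<1\}$, and let $J_0$ be its initial value.

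We change only coordinates in $J$ and keep them in $[0,1]$. We preserve $\sum_vx_v\pi_v$ and $\sum_vx_v$, which amounts to $m+1$ linear constraints. We also never increase the potential

$$\Psi(x)=\Big\|\sum_v(x_v-x_v^0)\theta_v\Big\|^2+2\sum_{v\in J_0}x_v(1-x_v).$$

Initially, $\Psi\le2b/\tau$.

Suppose $|J|\ge2m+2$. The Gram matrix of $(\theta_v)_{v\in J}$ has trace at most $|J|$, so more than $|J|/2\ge m+1$ of its eigenvalues are at most $2$. Hence there is a direction $y\ne0$, supported on $J$, that respects the constraints and satisfies $\|\sum_vy_v\theta_v\|^2\le2\|y\|^2$.

Along this direction $\Psi$ is concave. So one endpoint of the feasible segment has no larger potential. We move to that endpoint, and $J$ shrinks.

At the end, $|J|\le2m+1$, and at most $\sum_vx_v=b/\tau$ coordinates are at least $1$. Set $c_v=\tau x_v/a_v$. The components in $U$ cancel exactly, so

$$\Big\|\sum_v(c_v-1)\xi_v\Big\|^2=\tau^2\Big\|\sum_v(x_v-x^0_v)\theta_v\Big\|^2\le\tau^2\Psi(x)\le2\tau b.\qquad∎$$

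### A.4 Proof of Corollary 5

Apply Lemma 3 to the rows of $\Phi$ with $\rho^2=1+\frac15\ln(1/\epsilon)$. Then

$$q\ge\Pr(2\rho<Z<2\rho+1)\ge e^{-9\rho^2/2}/\sqrt{2\pi}=\Omega(\epsilon),$$

so the subspaces have dimension at most $m=O(\epsilon^{-1}\ln n)=O(k_\epsilon)$.

Since $G$ is connected and the rows are distinct, $L\Phi\ne0$. By Cauchy–Schwarz, the total distance in Lemma 3 is strictly less than $B=2\rho^{-1}\sqrt{n\ln n}\,\|L\Phi\|_F$. Choose $b_u>\sum_vw_{uv}\operatorname{dist}(\phi_u-\phi_v,U_u)$ with $\sum_ub_u=B$.

At each node $u$, apply Lemma 4 to the vectors $\xi_v=w_{uv}(\phi_u-\phi_v)$ with $b=b_u$ and $\tau=\epsilon^2\|L\Phi\|_F^2/(2B)$. Set $\tilde w_{uv}=c_vw_{uv}$. The total squared error is at most $2\tau B=\epsilon^2\|L\Phi\|_F^2$, and the size of the plan is at most

$$\frac{B}{n\tau}+2m+1=\frac{8\ln n}{\epsilon^2\rho^2}+2m+1=O(k_\epsilon).\qquad∎$$

*Computing the plan.* The Gaussian cells are needed only in the analysis. For each $u$, use the convex relaxation of [15]: minimize $\sum_vw_{uv}\|(I-P)(\phi_u-\phi_v)\|$ over $0\preceq P\preceq I$ with $\operatorname{tr}P\le m$, up to additive error $B/n$. The projection onto $U_u$ is feasible for this program.

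The eigenvectors of $P$ with eigenvalue above $\frac12$ span a space $U'_u$ of dimension at most $2m$, and $\operatorname{dist}(\xi,U'_u)\le2\|(I-P)\xi\|$ for all $\xi$. Using $U_u'$ therefore changes only the constants. So Algorithm 1 can be carried out with polynomially many real-number operations, eigendecompositions and semidefinite programs.

### A.5 Proof of Theorem 2

*Part 1.* Each $\Sigma_t$ is positive definite with trace $1$. Since $G$ is connected, the rows of $L^+\Sigma_t^{1/2}$ are distinct. Corollary 5 gives

$$\operatorname{tr}(M_t^\top M_t\Sigma_t)\le\eta^2\|LL^+\Sigma_t^{1/2}\|_F^2\le\eta^2.$$

Let $B_t=M_t^\top M_t/(2n\eta^2)$. The two summands of $\Sigma_t$ yield $\operatorname{tr}B_t\le1$ and $\operatorname{tr}(B_te^{A_{t-1}})\le\frac1n\operatorname{tr}e^{A_{t-1}}$. In particular, $0\preceq B_t\preceq I$, so $e^{B_t}\preceq I+2B_t$. By (T1),

$$\operatorname{tr}e^{A_t}\le(1+2/n)\operatorname{tr}e^{A_{t-1}}.$$

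Thus $\lambda_{\max}(A_T)\le\ln n+2T/n\le3T/n$, which implies

$$\frac1T\sum_tM_t^\top M_t\preceq6\eta^2I\preceq\epsilon^2I.\tag{3}$$

Both $L$ and $\tilde L_t$ vanish on constant vectors. Hence the error of plan $t$ is $(\tilde L_t-L)z^*=M_tLz^*$. Part 1 now follows from (3) and $\|Lz^*\|^2=\mathcal I$.

*Part 2.* Let each node $u$ take its weights from an independent, uniformly random plan $t(u)$. The expected size of the resulting plan is $O(k_\epsilon)$. Let $r_u$ be row $u$ of $M_{t(u)}$, so that $\tilde s_u-s_u=\langle r_u,Lz^*\rangle$.

By (3), $\sum_u\mathbf E\,r_ur_u^\top\preceq\epsilon^2I$. Cauchy–Schwarz then gives, for $\|y\|\le1$,

$$\sum_u\mathbf E|\langle r_u,y\rangle|\le\epsilon\sqrt n,\qquad \mathbf E\Big\|\sum_u\chi_ur_u\Big\|\le\Big(\sum_u\mathbf E\|r_u\|^2\Big)^{1/2}\le\epsilon\sqrt n.$$

By (T2), the variable $W=\sup_{\|y\|\le1}\sum_u|\langle r_u,y\rangle|$ has expectation at most $3\epsilon\sqrt n$. By Markov's inequality, with probability at least $\frac13$ we have both $W\le9\epsilon\sqrt n$ and size at most three times its expectation. Such a plan satisfies $\|\tilde s-s\|_1\le9\epsilon\sqrt{n\mathcal I}$ for all $s$. Replacing $\epsilon$ by $\epsilon/9$ completes the proof. ∎

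### A.6 Proof of Theorem 6

It suffices to achieve success probability $\frac34$ and take the median of $O(\log\delta^{-1})$ runs.

*Part 1.* Each of the four measures equals $\sum_u\varphi(s_u,z_u^*)$, where $\varphi(s,z)$ is $(s-z)^2$, $s^2$, $z(s-z)$ or $sz$. On $[0,1]^2$, these functions are at most $1$ in absolute value and $2$-Lipschitz in $s$.

Draw $u$ uniformly and let $Y=\varphi(s_u,z_u^*)$. For $j\ge1$, obtain $Y_j$ by replacing $s_u$ with the estimate from Theorem 2(1) for error $2^{-j}$, clipped to $[0,1]$. Set $Y_0=0$. Then $\mathbf E(Y_j-Y)^2\le4\cdot4^{-j}$ for all $j\ge0$, and so $\mathbf E(Y_j-Y_{j-1})^2\le36\cdot4^{-j}$. One sample of $Y_j-Y_{j-1}$ costs $O(4^j\ln n/j)$ queries in expectation.

Let $J=\lceil\log_2(4/\epsilon)\rceil$, so that $|\mathbf EY_J-\mathbf EY|\le\epsilon/2$. For each $1\le j\le J$, average $\lceil C\epsilon^{-2}4^{-j}\sqrt{jJ}\rceil$ independent samples of $Y_j-Y_{j-1}$, and add up these averages. The result has mean $\mathbf EY_J$ and variance at most

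$$\sum_{j=1}^J\frac{36\epsilon^2}{C\sqrt{jJ}}\le\frac{72\epsilon^2}C.$$

For a large constant $C$, Chebyshev's inequality shows that it is within $\epsilon$ of $\mathbf EY$ with probability at least $0.9$. The expected number of queries is

$$O(\ln n)\sum_{j=1}^J\big(\epsilon^{-2}\sqrt{J/j}+4^j\big)=O(\epsilon^{-2}J\ln n).$$

Aborting at ten times this bound adds at most $0.1$ to the failure probability.

*Part 2.* Let $\eta=\epsilon/2$. The matrix $P=(I+\eta L)^{-1}$ is symmetric and stochastic. Draw $u$ uniformly, draw $v$ with probability $P_{uv}$, and let $Y=(z_u^*-z_v^*)^2/(2\eta)$. Then

$$n\,\mathbf EY=\eta^{-1}z^{*\top}(I-P)z^*=z^{*\top}L(I+\eta L)^{-1}z^*.$$

For $\lambda\ge0$ we have $0\le\lambda-\frac{\lambda}{1+\eta\lambda}\le\eta\lambda^2$. Hence $0\le\mathcal D-n\mathbf EY\le\eta\mathcal I\le\epsilon n/2$.

Moreover, $0\le Y\le1/\epsilon$ and $\mathcal D=\sum_uz_u^*(s_u-z_u^*)\le n/4$. So $\mathbf EY^2\le1/(4\epsilon)$, and $O(\epsilon^{-3})$ samples suffice by Chebyshev's inequality. For $\mathcal{DC}$, halve $\epsilon$ and add an estimate of $\mathcal C$ from $O(\epsilon^{-2})$ uniformly random nodes. ∎

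### A.7 Proof of Theorem 7

#### A.7.1 Setup

Let $K,R\ge2$. Consider a table of signs $a_i(b)\in\{\pm1\}$, with rows $i\in[K]$ and columns $b\in[R]$, and let $\mu_i$ be the mean of row $i$. Let $F=\arctan$. For $x\in[R]^K$, abbreviate $\alpha_i=a_i(x_i)$ and define

$$t=\frac1{\sqrt K}\sum_j\alpha_j,\qquad t_i=t-\frac{\alpha_i}{\sqrt K},$$

$$\Delta_i=\frac K2\Big[F\Big(t_i+\frac1{\sqrt K}\Big)-F\Big(t_i-\frac1{\sqrt K}\Big)\Big],\qquad\bar\Delta=\frac1K\sum_j\alpha_j\Delta_j.$$

All of these are determined by $\alpha_1,\dots,\alpha_K$, and $\Delta_i$ does not depend on $x_i$. Let $\mathrm{Av}_i$ denote averaging over $x_i$. As a function of $x_i$, the value $F(t)$ is a constant plus $\alpha_i\Delta_i/K$. Therefore

$$F(t)-\mathrm{Av}_iF(t)=(\alpha_i-\mu_i)\Delta_i/K.\tag{4}$$

The mean value theorem gives

$$0<\Delta_i\le\sqrt K,\qquad\text{and}\qquad\Delta_i\ge\sqrt K/17\ \text{ if }|t_i|\le3.\tag{5}$$

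Taylor's theorem gives

$$\alpha_i\Delta_i=\tfrac K2\big[F(t)-F(t-2\alpha_i/\sqrt K)\big]=\sqrt K\alpha_iF'(t)-F''(\zeta_i)$$

for some $\zeta_i$ with $|\zeta_i-t|\le2/\sqrt K$. Since $|F''|\le1$ and $|tF'(t)|\le\frac12$,

$$|\Delta_i-\sqrt KF'(t)|\le1,\qquad\bar\Delta=tF'(t)-\frac1K\sum_jF''(\zeta_j),\qquad|\bar\Delta|\le\frac32.\tag{6}$$

In each construction we specify a function $f$ on the nodes and set $z^*=\frac12+f/16$ and $s=(I+L)z^*$. The instance is valid, meaning $s\in[0,1]^V$, if $|f|+|Lf|\le8$ everywhere.

We stop an $(\epsilon,k)$-estimator if it attempts more than $20k$ queries. On a valid instance, Markov's inequality shows that its error is still at most $20\epsilon$ with probability at least $0.9$. Whenever it has no output, we assign one arbitrarily.

#### A.7.2 Local Estimators

Take the Hamming graph on $[R]^K$, in which two nodes are adjacent if they differ in exactly one coordinate. Let $f=F(t)/R$. By (4),

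$$Lf=\bar\Delta-\frac1K\sum_i\mu_i\Delta_i.$$

Fill the table with independent uniform signs. By (6), the instance is valid if $|K^{-1/2}\sum_i\mu_i|\le4$. The variable $K^{-1/2}\sum_i\mu_i$ has mean zero and variance $1/R$, so validity fails with probability at most $1/32$. Also, $|t|\le2$ at the target node $x$ with probability at least $3/4$. Thus, with probability more than $0.6$, we have $|t|\le2$ and the estimator has error at most $20\epsilon$.

Suppose $k\le K(R-1)/40$. Reveal $\alpha_1,\dots,\alpha_K$ at the target for free. A query to a neighbor can then be answered by reading one more entry of the table. At least $KR/4$ entries remain unread. Conditional on everything revealed, they are independent uniform signs.

If $|t|\le2$, then by (5) each unread entry enters $s_x$ linearly, with a coefficient of absolute value

$$\frac{\Delta_i}{16KR}\ge\frac1{272\sqrt K R}.$$

By (T3), the conditional probability of error at most $20\epsilon$ is $O(R^{-1/2}+\epsilon\sqrt R)$.

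Choose $R=\lfloor c/\epsilon^2\rfloor$ for a small constant $c$, and then take $\epsilon_0$ small enough. The last probability is now below $0.6$, a contradiction. With $K=\lfloor\ln n/\ln R\rfloor\ge2$, the graph has at most $n$ nodes and $k=\Omega(KR)=\Omega(k_\epsilon)$. ∎

#### A.7.3 General Estimators

In the Hamming graph, a distant query can reveal information about many relevant signs at once. To prevent this, we split each node so that its innate opinion involves the mean of only one row.

Let $R\ge K$ and $V=[R]^K\times[K]$. Join $(x,i)$ to $(x,j)$ for all $j\ne i$. Also join $(x,i)$ to $(x',i)$ whenever $x$ and $x'$ differ exactly in coordinate $i$. This graph is connected and unweighted. Put

$$f(x,i)=\frac{R+K}{R}F(t)-\frac{\alpha_i\Delta_i}{K}.$$

Edges of the first kind contribute $\bar\Delta-\alpha_i\Delta_i$ to $Lf(x,i)$. By (4), edges of the second kind contribute

$$R\Big(\frac{R+K}R-1\Big)\frac{(\alpha_i-\mu_i)\Delta_i}K=(\alpha_i-\mu_i)\Delta_i.$$

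Therefore

$$Lf(x,i)=\bar\Delta-\mu_i\Delta_i.\tag{7}$$

If all $|\mu_i|\le K^{-1/2}$, then $|f|\le\pi+1$ and $|Lf|\le\frac52$, so the instance is valid. Every query can be answered by reading one entry of each row.

Now set

$$K=\Big\lfloor\frac{\ln n}{5\ln(\epsilon^{-1}\ln n)}\Big\rfloor,\qquad Q=\Big\lfloor\frac{\sqrt K}{6000\,\epsilon}\Big\rfloor,\qquad R=2Q^4.$$

For small $\epsilon_0$, we have $K\ge2$, $Q\ge10\sqrt K$ and $|V|\le(K/\epsilon)^{5K}\le n$. Independently for each row, choose $\mu_j=\pm1/Q$ uniformly, and then choose a uniformly random row with exactly this mean. Such rows exist because $R(1\pm1/Q)/2$ is an integer.

Given the target $u=(x,i)$, reveal $\alpha_i$ and all rows other than row $i$. By (7), $s_u=\beta-\mu_i\Delta_i/16$, where $\beta$ and $\Delta_i$ are determined by the revealed data.

With probability at least $8/9$ we have $|t_i|\le3$. In that case (5) gives $|s_u-\beta|\ge\sqrt K/(272Q)>20\epsilon$. Hence the sign of $\beta-\tilde s_u$ equals the sign of $\mu_i$ with probability at least $\frac89-\frac1{10}>\frac34$.

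This test reads at most $\ell=\lfloor20k\rfloor+1$ entries of row $i$, and the other rows are independent of it. So the distributions of $\ell$ draws from the row, under the two signs of $\mu_i$, have total variation distance at least $\frac12$.

On the other hand, the relative entropy between signs with means $\pm1/Q$ is $\frac1Q\ln\frac{Q+1}{Q-1}\le3/Q^2$. If $\ell\le Q^2/10$, then (T4) and Pinsker's inequality bound the distance by

$$\frac{\ell^2}R+\frac{\sqrt{3\ell/2}}Q<\frac12.$$

Thus $\ell>Q^2/10$, and $k=\Omega(Q^2)=\Omega(K/\epsilon^2)$. ∎

#### A.7.4 Internal Conflict

Use the graph and the function $f$ from Section A.7.3, with $K$ a perfect square and $R=2K^2$. We can choose $K=\Theta(\log n/\log\log n)$ with $|V|\le n$.

Write $\mu_i=\kappa_i/\sqrt K$. In Case 0, all $\kappa_i$ are zero. In Case 1, they are independent uniform signs. Given their means, the rows are independent and uniformly random. All these instances are valid.

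*The values of $\mathcal I$ differ.* Let $H(t)=tF'(t)-F''(t)$. By (6), (7) and the boundedness of $F'''$,

$$Lf(x,i)=H(t)-\kappa_iF'(t)+O(K^{-1/2}).$$

Let $\bar\kappa$ be the average of the $\kappa_i$. As $K\to\infty$, we have $|\bar\kappa|\le K^{-1/4}$ with probability $1-o(1)$. Fix such a table.

For uniformly random $x$, the variable $t$ is a normalized sum of independent signs, with mean $\bar\kappa$ and variance $1-O(1/K)$. By the Berry–Esseen theorem, it converges in distribution to $Z$, uniformly over these tables. The functions $H$ and $F'$ are bounded and continuous. In the average of $(Lf)^2$ over $i$, the cross term is $O(|\bar\kappa|)$. Consequently,

$$\frac{256\,\mathcal I}{|V|}=\begin{cases}\mathbf EH(Z)^2+o(1)&\text{in Case 0},\\ \mathbf EH(Z)^2+\mathbf EF'(Z)^2+o(1)&\text{in Case 1}.\end{cases}$$

The gap is a positive constant. For small $\epsilon_0$, an algorithm as in the theorem therefore distinguishes the two cases with advantage at least $\frac13-o(1)$.

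*The cases are hard to distinguish.* An algorithm with $\ell$ queries can be simulated from $\ell$ draws without replacement from each row. By (T4), passing to draws with replacement in both cases costs at most $K\ell^2/R=\ell^2/(2K)$ in total variation.

For draws with replacement, the likelihood ratio of Case 1 to Case 0 has, under Case 0, second moment

$$\Big(\frac{(1+1/K)^\ell+(1-1/K)^\ell}2\Big)^K\le\cosh(\ell/K)^K\le e^{\ell^2/(2K)}.$$

The advantage is thus at most $\ell^2/(2K)+\sqrt{e^{\ell^2/(2K)}-1}$. This forces $\ell=\Omega(\sqrt K)=\Omega(\sqrt{\log n/\log\log n})$. ∎
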